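# The Price of Deterministic Compression in Non-Convex Federated Composite Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deterministic compressors such as Top-$k$ are routinely combined with error feedback, momentum and local updates. We determine how much communication any such design can save in the worst case. Consider $N\ge2$ clients with $L$-smooth non-convex losses on $\mathbb R^p$, a Lipschitz convex regularizer and an initial gap $\Delta$, and let $T=L\Delta/\varepsilon^2$. Suppose that $T$ exceeds a constant and that $N$ and $T$ are at most polynomial in $p$. We prove that, from a worst-case initial point, finding an $\varepsilon$-stationary point deterministically costs $\Theta(NpT)$ bits. The lower bound allows arbitrary messages, unlimited local computation and a free downlink. Proximal gradient descent with a constant average number of bits per coordinate is therefore optimal among all deterministic methods. Randomized methods need only $O(Np+\sqrt NpT)$ bits. Our lower bound remains $NpT^{1-o(1)}$ in every dimension $p\ge\ln^3(NT)$. For unregularized Polyak–Łojasiewicz problems with condition number $\kappa$, we obtain the tight bound $\Theta(Np\kappa\log(\Delta/\varepsilon_f))$ for objective error $\varepsilon_f$, in the analogous parameter range.

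**Index Terms.** Non-convex optimization, federated composite optimization, gradient compression, communication complexity.

## I. Introduction

Federated learning trains one model on data held by many clients, and communication is often its dominant cost [2]. In federated composite optimization (FCO) [3], the objective also contains a non-smooth regularizer that promotes structure such as sparsity.

A popular way to reduce communication is to combine a biased compressor with a correction mechanism. The FedCEF algorithm of Qiu et al. [1] is a recent example. It uses local proximal steps, momentum and control variates, allows arbitrary heterogeneity, and performs well with Top-$k$ at a ratio of 1%. However, its admissible step size shrinks as compression becomes more aggressive, and adding clients does not restore it.

The same happens throughout the theory of error feedback. The best general guarantees multiply the number of rounds by $p/k$, which cancels the saving per round [4]–[6]. With independent randomized compressors, the total communication can instead be reduced by a factor $\sqrt N$ [7].

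This gap might reflect weak analyses, or a poor choice of compressor. Clients could use richer local computation, coordinate their messages, or encode their losses in a form unrelated to gradients. We show that none of these options closes the gap as long as the method is deterministic.

### A. Related work

**Error Feedback and Composite Objectives.** EF21 [4] and its proximal extension [5] need $O((p/k)L\Delta/\varepsilon^2)$ rounds with Top-$k$. Richtárik et al. [6] point out that this gives no total saving, and prove a saving when features are rare. Recent work treats convex composite error feedback [8] and linear speedup in composite federated learning [9].

**Lower Bounds for Compressed Methods.** The closest results are those of Huang et al. [10], extended in [11]. They bound the number of rounds of zero-respecting algorithms that must use an adversarially chosen randomized compressor. They do not cover Top-$k$, a compressor chosen by the designer, or general encodings. Oracle lower bounds [15]–[18] count queries, which are free in our model.

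**Bit Complexity.** Lower bounds for unrestricted protocols go back to Tsitsiklis and Luo [12]; see also [13], [14]. Alistarh and Korhonen [13] prove a bound of order $Np$ times a logarithm for quadratics, and an exponential bound for *global* non-convex minimization. Neither shows that finding a stationary point requires paying $Np$ bits at every step.

**Origins of the Techniques.** We use pointer chasing [19] and hide a common element in random lists, as in lower bounds for set disjointness [20]. Gaps between deterministic and randomized multiparty protocols appear in [21], and hidden paths are used for local search in [22]. Our losses borrow the chain principle of [15], smooth progress indicators from [23], and geometric scaling from [16]. Their recursive reuse of coordinates is modeled on Bennett's checkpointing [24]. The upper bounds adapt known methods [4], [7], [13], [25] and are included to count their bits exactly.

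### B. Contributions

1. We prove that deterministic non-convex FCO costs $\Theta(NpT)$ bits when $T$ exceeds a constant and $N,T$ are polynomial in $p$. This holds for every Lipschitz convex regularizer, from a suitable initial point. In this range, randomization saves a factor $\Omega(\min\{\sqrt N,T\})$ over every deterministic method.
2. The number of steps may far exceed the dimension. Even for $p\ge\ln^3(NT)$, the lower bound loses only a factor $T^{o(1)}$.
3. We prove the corresponding tight bound for unregularized problems under the Polyak–Łojasiewicz (PL) condition, again for polynomially bounded parameters.

*Notations.* We write $\|\cdot\|$ for the Euclidean norm, $[m]=\{1,\dots,m\}$ and $r_+=\max\{r,0\}$. The letter $C$ denotes a universal constant that may change between occurrences. Dropping the client index of a function denotes its average over clients. Total variation distance is $\mathrm{TV}$, and relative entropy in nats is $\mathrm{KL}$.

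## II. Problem Formulation

We consider

$$\min_{z\in\mathbb R^p}F(z)=f(z)+h(z),\qquad f=\frac1N\sum_{i=1}^Nf_i .$$

Client $i$ knows $f_i$. The regularizer, the initial model $z^0$, an initial control variate $c^0$ and all numerical parameters are public.

**Assumption 1.** Each $\nabla f_i$ is $L$-Lipschitz, $F(z^0)-\inf F\le\Delta$, and $\|\nabla f_i(z^0)-c^0\|^2\le L\Delta$ for all $i$.

**Assumption 2.** The function $h:\mathbb R^p\to\mathbb R$ is convex and Lipschitz.

Assumption 2 is the bounded-subgradient condition of [1]. The last part of Assumption 1 keeps the first message short, and it only strengthens a lower bound.

Fix $\beta=1/(8L)$. A point $z$ is *$\varepsilon$-stationary* if $\|G_\beta(z)\|\le\varepsilon$, where

$$G_\beta(z)=\beta^{-1}\big(z-\mathrm{prox}_{\beta h}(z-\beta\nabla f(z))\big).$$

We write $T=L\Delta/\varepsilon^2$. When $h\equiv0$, the $\mu$-PL condition is $\|\nabla f\|^2\ge2\mu(f-\inf f)$, and $\kappa=L/\mu$.

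**Definition 1 (Protocol).** A deterministic protocol is a finite binary tree. At each internal node, a designated client announces one bit, which is an arbitrary function of its input. Each leaf specifies an output. The *cost* is the depth of the tree. A randomized protocol of cost $B$ is a distribution over deterministic protocols of cost at most $B$.

**Remark 1 (Generality of the Model).** Every client sees all earlier bits, so the downlink is free. Memory, local computation and adaptive client selection are unrestricted. A client's decision to stay silent counts as one bit.

With exact gradients and finite-precision messages, FedCEF and EF21 with any deterministic compressor are protocols of this kind. Exact gradients satisfy the usual bounded-variance assumption, so our bounds also limit worst-case guarantees under that assumption.

## III. The Proposed Construction

We first define a discrete problem with $S$ stages. In each stage, most clients hold an approximate copy of half of a long pointer. Sampling clients reveals the pointer, but an adversary can place the errors exactly where a deterministic protocol looks. We then encode the problem in smooth losses whose approximately stationary points all reveal the last stage.

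### A. Pointer Chasing with Approximate Pointers

Fix integers $S,n\ge1$ and set

$$X=NSn,\qquad m=X^6,\qquad \ell=\lceil50\ln X\rceil,\qquad\delta=2^{-12}.$$

Keys will be sign vectors, rescaled to unit length when used as Euclidean points. Relative Hamming distance $1/16$ then corresponds to Euclidean distance $1/2$. Call odd-numbered clients *left* and even-numbered clients *right*. Let $N_i\ge N/3$ be the size of the group containing $i$.

A *directory* consists of $m$ records. Record $k$ contains a *short key* $s_k\in\{\pm1\}^\ell$ and a map $\omega_k:\{\pm1\}^n\to\{\pm1\}^n$. A *slot* is a pair $(k,y)\in[m]\times\{\pm1\}^n$. Its *long key* is $(y,\omega_k(y))$ for a left client and $(\omega_k(y),y)$ for a right client. Its *label* is the pair formed by $s_k$ and this long key.

We use two distributions on directories $D_i$ and slots $(k_i,y_i)$, $i\in[N]$.

- **Null.** All directories and slots are independent and uniform.
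- **Planted.** Draw a uniform label $(s,w)$, and let $y_i$ be the half of $w$ on the side of client $i$. Independently for each $i$, draw $k_i$ uniformly. Then draw $D_i$ uniformly, subject to slot $(k_i,y_i)$ having label $(s,w)$.

Each stage $t\in[S]$ has directories $D_i^t$ with a planted label $(s^t,w^t)$ at slots $(k_i^t,y_i^t)$. Stage $0$ has a single public short key $s^0$, and $k_i^0=1$.

The input of client $i$ consists of its $S$ directories and a *table* with entries $Y_i^t(k)\in\{\pm1\}^n$, for $0\le t<S$ and $k\in[m]$. The planted slots are not part of the input.

Let $\hat Y_i^t(k)\in\mathbb R^{2n}$ equal $(N/N_i)Y_i^t(k)/\sqrt{2n}$ on the client's half and zero on the other half. The *pointer* to stage $t$ is

$$P^t=\frac1N\sum_i\hat Y_i^{t-1}(k_i^{t-1}),\qquad\text{so that }\|P^t\|\le1 .$$

An instance is *valid* if the following hold for every $t\in[S]$.

- **(V1)** Any two of the $Nm$ short keys are at distance at least $1/2$, unless both are planted.
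- **(V2)** In each $D_i^t$, the long key of every non-planted slot is at distance at least $1/2$ from $w^t$.
- **(V3)** $\|P^t-w^t\|\le1/16$.

### B. Registers

Let $\chi(r)$ equal $1$ for $r\le0$, $\cos^2(\pi r/2)$ on $[0,1]$, and $0$ for $r\ge1$. Its derivative is Lipschitz, and $|\chi'|=\pi\sqrt{\chi(1-\chi)}$. Let $\mathcal B(\Lambda,R)$ be the class of functions $E$ with

$$|E|\le\Lambda R^2,\qquad\|\nabla E\|\le\Lambda R,\qquad\nabla E\text{ being }\Lambda\text{-Lipschitz}.$$

A *register* is a variable $u\in\mathbb R^\ell$ whose direction stores a short key. Write $r=\|u\|$ and $e=u/r$. For $R\ge1$, define $\varphi$ and $\psi$ by $\varphi(0)=\psi(0)=0$ and

$$\varphi'(r)=\min\{2(r-1)_+,\,r\},\qquad\psi'(r)=\min\{\varphi'(r),\,(10R-r)_+\}.$$

Thus $\psi=\varphi$ on $[0,5R]$. If $s_{i,k}^t$ are the short keys in $D_i^t$, put

$$\Gamma_i^t(e)=\sum_k\chi(8\|e-s_{i,k}^t\|),$$

$$V_i^t(u)=\varphi(r)-\tfrac32\psi(r)\Gamma_i^t(e)+\tfrac12\varphi(5R)+\tfrac54R^2.\tag{1}$$

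This function is constant on the unit ball. With $\eta=10^{-3}$, we say that $u$

- is *idle* if $r\le1+\eta$;
- is *locked* if $r\ge5R$ and $\Gamma^t(e)>1/2$;
- *points at* $s^t$ if $r\ge5$ and $\|e-s^t\|\le1/8$.

In the average $\Gamma^t$, the planted key has weight $1$ and every other key has weight $1/N\le1/2$. By (V1), a locked register points at $s^t$.

### C. Links and Chains

A link reads one register and pushes another toward a later key. Fix $\gamma=1/30$.

**Definition 2 (Link).** Let $\Lambda,R\ge1$. A $(\Lambda,R)$-link from stage $t$ to stage $t'$ consists of a public symmetric matrix $I\preceq H\preceq\Lambda I$ and functions $E_i(u,x,v)$, each determined by the input of client $i$. We call $x$ the *inner variable*. On every valid instance:

1. $E_i\ge0$ and $E_i\in\mathcal B(\Lambda,R)$.
2. $\|\nabla_uE_i\|\le\Lambda(1+\|u\|)$ and $\|\nabla_vE_i\|\le\Lambda(1+\|v\|)$.
3. If $u$ points at $s^t$, $v$ is idle and $\|Hx+\nabla_xE\|\le\gamma$, then $\nabla_vE=-s^{t'}$.

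Take links $E^1,\dots,E^K$ with common $\Lambda,R,H$, where $E^j$ goes from stage $t_{j-1}$ to stage $t_j$. Choose scales $\rho_j=\theta^j$ with $\theta\in\{1,1/2\}$. For registers $u_0,\dots,u_K$, let $\bar u_j=u_j/\rho_j$ and define

$$Q_j=\sum_{l=1}^{j-1}\chi\Big(\frac{\|\bar u_l\|}R-3\Big)+\chi\Big(3-\frac{\|\bar u_j\|}R\Big),$$

$$W_i=\sum_{j=1}^K\rho_j^2\,\chi(Q_j)\,E_i^j(\bar u_{j-1},x/\rho_j,\bar u_j),\tag{2}$$

$$\Psi_i=\tfrac12x^\top Hx+W_i+M\Lambda\sum_{j=1}^K\rho_j^2V_i^{t_j}(\bar u_j).\tag{3}$$

Here $M\ge1$ is a universal constant fixed in Lemma 5. The gate $\chi(Q_j)$ activates link $j$ only when $u_j$ is the first small register. All links can therefore share one inner variable.

### D. Matching Protocols

A vector $v$ in the lattice $\mathcal L_\xi=(\xi/\sqrt p)\mathbb Z^p$ can be sent in signed unary with at most

$$2p+p\|v\|/\xi\tag{4}$$

bits. Coordinatewise rounding to $\mathcal L_\xi$, either nearest or unbiased, moves a vector by at most $\xi$.

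**Algorithm 1 (Quantized proximal gradient).** Set $c_i=c^0$ and $T'=\lceil L\Delta/\xi^2\rceil$. For $t=0,\dots,T'-1$, form an estimate $g^t$ as follows and set $z^{t+1}=\mathrm{prox}_{\beta h}(z^t-\beta g^t)$.

- *Deterministic version.* Each client sends the nearest rounding of $\nabla f_i(z^t)-c_i$ to $\mathcal L_\xi$ and adds it to $c_i$. Set $g^t=\frac1N\sum_ic_i$. Output the $z^t$ that minimizes $\|z^{t+1}-z^t\|$.
- *Randomized version.* Let $q=\lceil\sqrt N\rceil$. If $q$ divides $t$, form $g^t$ as above, using independent unbiased rounding to $\mathcal L_{\sqrt N\xi}$. Otherwise, sample $q$ clients independently and uniformly. Each sends an independent unbiased rounding of $\nabla f_i(z^t)-\nabla f_i(z^{t-1})$ to $\mathcal L_\xi$, and $g^t$ is $g^{t-1}$ plus their average. Output $z^t$ for a uniform $t<T'$.

## IV. Theoretical Analysis

### A. Key Lemmas

A short conversation does not tell a client which of its slots is planted.

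**Lemma 1 (Hidden Slot).** Let $\tau$ be the transcript of a deterministic protocol of cost $B$ on directories $D_1,\dots,D_N$. For each $i$, the planted and null laws of $(\tau,D_i,k_i,y_i)$ are within total variation $\sqrt{NB/m}$.

*Proof.* See Appendix A.

This lets us charge $\Omega(Nn)$ bits to every stage.

**Lemma 2 (Cost of Pointer Chasing).** There is a universal $C_0$ with the following property. Let $N\ge2$ and $n\ge C_0\ln(NS)$. Suppose a deterministic protocol of cost at most $S\lfloor\delta^3Nn\rfloor$ outputs $N$ unit vectors in $\mathbb R^\ell$. Then on some valid instance, every output is at distance more than $1/8$ from $s^S$.

*Proof.* See Appendix B.

The next three lemmas concern valid instances.

**Lemma 3 (Register Potential).** Let $V_i=V_i^t$ and $s=s^t$, where $t\ge1$.

- (a) $V_i-\frac12\|\cdot\|^2\in\mathcal B(C,R)$ and $\min V=0$. The minimum is attained at a locked point, and $V(u)\ge R^2$ unless $u$ is locked.
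- (b) If $u$ is neither idle nor locked, then $\|\nabla V(u)\|\ge\|u\|/C$.
- (c) If $u$ is idle, then $\|\lambda\nabla V(u)-s\|\ge1/25$ for every $\lambda\ge0$.
- (d) $V\le C(\|\nabla V\|^2+R^2)$ everywhere, and $V\le C\|\nabla V\|^2$ at locked points.

*Proof.* See Appendix C.

**Lemma 4 (Basic Link).** For every $t\in[S]$, there is a $(C,1)$-link from stage $t-1$ to stage $t$ with inner dimension $2n$. Its matrix does not depend on $t$.

*Proof.* See Appendix D.

**Lemma 5 (Propagation).** For a suitable universal $M$, the functions (2)–(3) have the following properties.

- (a) The sets $\{Q_j<1\}$ are disjoint. The $j$-th summand of $W_i$ lies in $\mathcal B(C\Lambda,R\rho_j)$, and $W_i\in\mathcal B(C\Lambda,R)$. Moreover, $\|\nabla_{u_l}W_i\|\le C\Lambda\rho_l(1+\|\bar u_l\|)$ for $0\le l\le K$.

Suppose further that $\bar u_0$ points at $s^{t_0}$ and that $\bar u_1,\dots,\bar u_{j-1}$ are locked.

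- (b) If $\bar u_j$ is idle and $\|\nabla_x\Psi\|\le\gamma\rho_j$, then $\nabla_{u_j}W=-\rho_js^{t_j}$.
- (c) If $\bar u_j$ is not locked, then $\|\nabla_{(x,u_j)}\Psi\|>\gamma\rho_j$.

*Proof.* See Appendix E.

A chain of links is again a link. Iterating this observation gives the hard losses.

**Lemma 6 (Hard Losses).** There is a universal $C_1\ge1$ with the following property. Let $J,K,K_0\ge1$ be integers, $A=C_1^J$, $S=K_0K^J$ and $p\ge2n+(JK+K_0)\ell$. Each client can form a function $\Phi_i:\mathbb R^p\to\mathbb R$ from its input such that, on every valid instance:

- (a) $\nabla\Phi_i$ is $A$-Lipschitz, $\|\nabla\Phi_i(0)\|^2\le AK^J$, $\min\Phi=0$ and $\Phi(0)\le AK^J$.
- (b) $\Phi(y)\ge\frac12\|y\|^2-AK^J$ and $\|\nabla\Phi(y)\|\ge\|y\|-AK^{J/2}$.
- (c) There is a fixed block $u$ of $\ell$ coordinates of $y$ such that, unless $u\neq0$ and $\|u/\|u\|-s^S\|\le1/8$,
$$\|\nabla\Phi(y)\|>\gamma2^{-K_0}\quad\text{and}\quad\Phi(y)\ge4^{-K_0}K^J.$$
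- (d) $\Phi\le AK^J\|\nabla\Phi\|^2$.

*Proof.* See Appendix F.

### B. Main Complexity Results

**Theorem 1 (Non-Convex Lower Bound).** There is a universal $C$ with the following property. Let $N\ge2$ and $J\ge1$ be integers, let $h$ satisfy Assumption 2, and suppose that

$$T\ge C^J,\qquad p\ge C\,J\,T^{1/J}\ln(NTp).$$

Then there are $z^0$ and $c^0$, both zero if $h\equiv0$, such that every deterministic protocol that finds an $\varepsilon$-stationary point of every problem satisfying Assumption 1 has cost at least

$$C^{-J}\,Np\,\frac{L\Delta}{\varepsilon^2}.$$

This holds even if the protocol outputs $N$ points, only one of which must be $\varepsilon$-stationary.

**Theorem 2 (PL Lower Bound).** There is a universal $C$ with the following property. Let $h\equiv0$ and $z^0=c^0=0$. Let $N\ge2$ and $J\ge1$ be integers, put $U=\log_2(\Delta/\varepsilon_f)$, and suppose that

$$\kappa\ge C^J,\qquad U\ge CJ,\qquad p\ge C(J\kappa^{1/J}+U)\ln(N\kappa Up).$$

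Every deterministic protocol that achieves $f(z)-\inf f\le\varepsilon_f$ on all $\mu$-PL problems satisfying Assumption 1 has cost at least $C^{-J}Np\kappa U$.

*Proof of Theorems 1 and 2.* See Appendix G.

**Theorem 3 (Upper Bounds).** Suppose that Assumptions 1 and 2 hold and $T\ge1$.

- (a) A deterministic protocol finds an $\varepsilon$-stationary point at cost $O(NpT)$.
- (b) A randomized protocol does so with probability at least $4/5$ at cost $O(Np+\sqrt NpT)$.
- (c) For $\mu$-PL problems with $h\equiv0$ and $\kappa,U\ge1$, a deterministic protocol achieves error $\varepsilon_f$ at cost $O(Np\kappa U)$.

*Proof.* See Appendix H.

**Corollary 1 (Polynomial Range).** Fix $a\ge1$. Suppose that $2\le N\le p^a$, $T\le p^a$, and $T$ is sufficiently large in terms of $a$. For every $h$ satisfying Assumption 2 and a worst-case initialization, the following hold with constants depending only on $a$.

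1. The optimal deterministic cost is $\Theta(NpT)$. It exceeds the optimal randomized cost by a factor $\Omega(\min\{\sqrt N,T\})$.
2. A deterministic method in which each client sends at most $B_0$ bits per round needs $\Omega(pT/B_0)$ rounds.
3. A protocol that uses $\nu\le\log_2N$ random bits in total, and succeeds with positive probability on every problem, has cost $\Omega(2^{-\nu}NpT)$.

Likewise, if $2\le N\le p^a$ and $\kappa,U\le p^a$ are sufficiently large, the optimal deterministic PL cost is $\Theta(Np\kappa U)$.

*Proof.* Take $J=\lceil2a\rceil$. Then $T^{1/J}\le\sqrt p$, and $p\ge T^{1/a}$ is large, so Theorems 1 and 3 give items 1 and 2. For item 3, run all $2^\nu\le N$ deterministic versions in turn and output all their answers.

For the PL statement, Theorem 2 applies directly if $U\le\sqrt p$. The remaining range is treated at the end of Appendix G. ∎

**Remark 2 (Interpretation and Scope).**

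- **Top-$k$.** In the accounting of [1], a message has $64k$ bits. In the range of Corollary 1, any deterministic method using such messages needs $\Omega((p/k)T)$ rounds. This matches the rate of proximal EF21 [5], which is proved in exact arithmetic.
- **Low dimension.** If $p\ge\ln^3(NT)$ and $T$ is large, take $J=\lceil2\ln T/\ln\ln T\rceil$. Then $T^{1/J}\le\sqrt{\ln T}$, and Theorem 1 gives $NpT^{1-O(1/\ln\ln T)}$.
- **Limits.** These are worst-case results, and the hard losses have exponentially long descriptions. They do not exclude savings on structured data or constant-factor savings over floating-point messages. For $h\not\equiv0$, the hard initial point depends on $h$ and the parameters. We do not claim that the randomized upper bound is optimal.

## V. Conclusion

For polynomially bounded parameters, deterministic non-convex FCO costs $\Theta(Np)$ bits for each of the $L\Delta/\varepsilon^2$ steps of proximal gradient descent. Local updates, momentum and error feedback cannot lower this order in the worst case. A better guarantee must use randomness or additional structure in the problem. Removing the factor $T^{o(1)}$ in polylogarithmic dimension remains open.

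## Appendix A: Proof of Lemma 1

The inputs that produce a given transcript $\tau$ form a product set $\prod_j\mathcal D_j$. Let $\alpha_j$ be the uniform measure of $\mathcal D_j$. The null probability of $\tau$ is $\prod_j\alpha_j$.

Let $\nu_j$ be the law of the label of a uniform slot in a uniform member of $\mathcal D_j$. Let $\pi_j$ be its density with respect to the uniform law $\mathsf U$ on labels.

Under the uniform measure, the $m$ records are independent, and a uniform record with a uniform $y$ gives a uniform label. Convexity, data processing and superadditivity of relative entropy with respect to a product measure give

$$\mathrm{KL}(\nu_j\|\mathsf U)\le\frac{\ln(1/\alpha_j)}m .$$

By Pinsker's inequality, $d_j:=\mathrm{TV}(\nu_j,\mathsf U)\le\sqrt{\ln(1/\alpha_j)/(2m)}$.

For each single client, the directory and slot are independent and uniform under both distributions. By Bayes' rule, the planted probability of $D_j\in\mathcal D_j$ given the label $\lambda$ is $\alpha_j\pi_j(\lambda)$. Clients are independent given the label. Hence the planted-to-null likelihood ratio of $(\tau,D_i,k_i,y_i)$ is $\prod_{j\ne i}\pi_j(\lambda)$, where $\lambda$ is the label of slot $(k_i,y_i)$ in $D_i$.

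Under the null law, $\lambda$ has law $\nu_i$ given $\tau$. Replacing $\nu_i$ by $\mathsf U$ changes the mean of a $[0,1]$-valued function by at most $d_i$. Also, $(1-\prod_j\pi_j)_+\le\sum_j(1-\pi_j)_+$ and $\mathbb E_{\mathsf U}(1-\pi_j)_+=d_j$. The required distance is therefore

$$\mathbb E_{\rm null}\Big(1-\prod_{j\ne i}\pi_j(\lambda)\Big)_+\le\mathbb E_{\rm null}\sum_jd_j\le\Big(\frac N{2m}\,\mathbb E_{\rm null}\sum_j\ln\frac1{\alpha_j}\Big)^{1/2}.$$

The last expectation is the entropy of $\tau$, which is at most $B\ln2$. ∎

## Appendix B: Proof of Lemma 2

Let $b=\lfloor\delta^3Nn\rfloor$, and pad the protocol to exactly $Sb\le X$ bits. Draw the $S$ stages independently from the planted distribution. The directories stay fixed, while the tables are chosen adaptively.

**The adversary.** For each client, keep a set $\mathcal Y_i$ of tables, initially containing all tables. Frequencies refer to the uniform law on the current set. In phase $t=1,\dots,S$, call $Y_i^{t-1}(k_i^{t-1})$ the *current entry* and perform three steps.

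1. Call client $i$ *fresh* if its current entry is within total variation $1/4$ of uniform. For a fresh client, delete the tables whose current entry has frequency above $2^{1-n}$. At most half are deleted, so all frequencies are then at most $4\cdot2^{-n}$.
2. Run the next $b$ bits of the protocol. Whenever client $i$ speaks, use the bit produced by a majority of $\mathcal Y_i$ together with its actual directories. Keep only the tables that produce this bit.
3. Let $\mathcal A_i$ be the set of values of the current entry with frequency at least $2^{-n-1}$. Their total frequency is at least $1/2$. Choose the element of $\mathcal A_i$ nearest to $y_i^t$ in Hamming distance, and keep only the tables with this current entry.

Ties are broken by a fixed rule. Each phase shrinks $\mathcal Y_i$ by a factor of at most $2^{b+n+2}$, so its density always remains at least $2^{-X}$.

At the end, choose any table from each $\mathcal Y_i$. The sets are nested, so the protocol run on these inputs produces exactly the simulated transcript.

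Call a client *quiet* in a phase if it sends at most $\delta^2n$ bits in that phase. At most $\delta N$ clients are not quiet. For a fresh and quiet client, all frequencies after Step 2 are at most $4\cdot2^{\delta^2n-n}$. Therefore

$$2^{-n}|\mathcal A_i|\ge2^{-\delta^2n}/8.\tag{5}$$

**Passing to the null law.** Fix $t$ and condition on all stages other than $t$. Until Step 3 of phase $t$, the adversary does not use the planted slots of stage $t$. Each $\mathcal Y_i$ is then a function of $D_i^t$ and the bits sent so far. Thus the first $tb$ bits, denoted by $\tau$, are the transcript of a deterministic protocol on $D_1^t,\dots,D_N^t$, and Lemma 1 applies.

Each of the following events is determined by $(\tau,D_i^t,k_i^t,y_i^t)$. We bound its null probability, under which $k_i^t$ and $y_i^t$ are uniform and independent of each other and of $(\tau,D_i^t)$.

*Event 1: client $i$ is fresh and quiet, but $y_i^t$ has Hamming distance more than $\delta n$ from $\mathcal A_i$.* Let $\bar d$ be the mean distance of a uniform point from $\mathcal A_i$. By the bounded-differences inequality [26], each tail of this distance at deviation $r$ has probability at most $e^{-2r^2/n}$. Hence

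$$2^{-n}|\mathcal A_i|\cdot\Pr[\mathrm{dist}>\delta n]\le e^{-2\bar d^2/n-2(\delta n-\bar d)_+^2/n}\le e^{-\delta^2n}.$$

By (5), the event has probability at most $8e^{-\delta^2n/4}$.

*Event 2: $t<S$ and client $i$ is not fresh in phase $t+1$.* After Step 3, the set $\mathcal Y_i$ is a function of $(\tau,D_i^t,y_i^t)$, so it is independent of $k_i^t$. By its density bound, the relative entropies of the entries $Y_i^t(k)$ from uniform sum to at most $X$. An entry at total variation above $1/4$ from uniform has relative entropy above $1/8$. The event therefore has probability at most $8X/m$.

*Event 3: $t=S$, the short keys of $D_i^S$ are $1/2$-separated, and some output is within $1/8$ of the key at position $k_i^S$.* The outputs are determined by $\tau$, and each is close to at most one key. The probability is at most $N/m$.

**Separation.** We now return to the planted law. By Hoeffding's inequality, (V1) fails at a given stage with probability at most $(Nm)^2e^{-\ell/3}$.

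A Hamming ball of relative radius $1/16$ in $\{\pm1\}^{2n}$ has at most $2^{0.7n}$ points, because the binary entropy of $1/16$ is below $0.35$. Each point is a non-planted long key of a given record with probability at most $2^{-n}$. So (V2) fails for a given client and stage with probability at most $m2^{-0.3n}$.

**Conclusion.** The probability that any of these failures or events occurs is at most

$$SN\Big(\sqrt{\frac{NX}m}+8e^{-\delta^2n/4}+\frac{8X+N}m+m2^{-0.3n}\Big)+S(Nm)^2e^{-\ell/3}.$$

This is below $1$ when $C_0$ is large. Fix an outcome in which none occurs.

Every client is fresh in phase $1$, and hence in all phases. Let $\delta_i$ be the relative Hamming distance between $Y_i^{t-1}(k_i^{t-1})$ and $y_i^t$. Quiet clients have $\delta_i\le\delta$, so $\sum_i\delta_i\le2\delta N$. By convexity within each group,

$$\|P^t-w^t\|^2\le\sum_i\frac{2\delta_i}{N_i}\le12\delta<\frac1{256}.$$

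The instance is valid. Since Event 3 does not occur, every output misses $s^S$. ∎

## Appendix C: Proof of Lemma 3

We use two elementary rules here and in the next appendices.

- **Sum rule.** If functions in $\mathcal B(\Lambda,R)$ vanish, together with their gradients, outside pairwise disjoint sets, then their sum lies in $\mathcal B(2\Lambda,R)$. Indeed, at most two summands matter at any pair of points.
- **Product rule.** If $E\in\mathcal B(\Lambda,R)$ and $g\in\mathcal B(C/R^2,R)$, then $gE\in\mathcal B(4C\Lambda,R)$.

The maps $y\mapsto\chi(8\|y\|)$ and $y\mapsto\chi(8\|y\|-1)$ lie in $\mathcal B(C,1)$ in every dimension.

Write $\Gamma=\Gamma^t$, and let $\nabla_\circ$ denote the gradient on the unit sphere. Then

$$\nabla V=\big(\varphi'-\tfrac32\psi'\Gamma\big)e-\frac{3\psi}{2r}\nabla_\circ\Gamma,\qquad\|\nabla_\circ\Gamma\|\le4\pi.\tag{6}$$

The two terms are orthogonal; we call them radial and tangential. Put $d=\|e-s\|$ and $s_\perp=s-\langle s,e\rangle e$, so that $\|s_\perp\|=d\sqrt{1-d^2/4}$.

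If $d\ge1/8$, then $\Gamma\le1/2$. If $d<1/8$, then $\Gamma=\chi(8d)$. In that case $\nabla_\circ\Gamma$ is a non-negative multiple of $s_\perp$, and

$$\|\nabla_\circ\Gamma\|\ge20\sqrt{\Gamma(1-\Gamma)}.\tag{7}$$

**(a)** The function $\varphi(r)-r^2/2$ is constant for $r\ge2$. Moreover,

$$\psi\le\min\{r^2/2,25R^2\},\qquad0\le\psi'\le\min\{r,5R\},\qquad|\psi''|\le2 .$$

The first and almost-everywhere second derivatives of $\Gamma_i^t(u/r)$ are $O(1/r)$ and $O(1/r^2)$. This proves the membership claim.

Setting $\Gamma=1$ in (1) gives a lower bound on $V$, attained at $e=s$. This bound is non-increasing on $[0,6R]$ and increasing afterwards. For $5R\le r\le10R$,

$$V=\tfrac54(r-6R)^2+\tfrac32\psi(r)(1-\Gamma).\tag{8}$$

Thus $\min V=V(6Rs)=0$, and $V\ge\frac54R^2$ for $r\le5R$. If $\Gamma\le1/2$, then $V\ge\frac54R^2$ follows from (1) and $\psi\le\varphi$.

**(b)** For $r>1+\eta$, we have $\varphi'\ge\eta r$ and $\varphi\ge\eta^2r^2/8$. If $\Gamma\le1/2$, the radial coefficient in (6) is at least $\varphi'/4$.

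Otherwise $r<5R$, so $\psi=\varphi$. If $\Gamma\ge3/4$, the radial coefficient is at most $-\varphi'/8$. If $1/2<\Gamma<3/4$, the tangential term has norm at least $\varphi/r$ by (7).

**(c)** For $r\le1$, the gradient is zero. For $1<r\le1+\eta$, we have $\psi=\varphi$ and $\varphi/(r\varphi')\le\eta/2$. There are three cases.

- Suppose $d\ge1/8$. The radial coefficient is at least $\varphi'/4$, so the angle between $\nabla V$ and $e$ is at most $12\pi\eta<0.04$. The angle between $e$ and $s$ is at least $1/8$. Hence $s$ is at distance at least $\sin(0.085)>1/25$ from the ray spanned by $\nabla V$.
- Suppose $d<1/8$ and $\Gamma\ge2/3$. The radial coefficient is non-positive, so $\langle s-\lambda\nabla V,e\rangle\ge\langle s,e\rangle>0.99$.
- Suppose $d<1/8$ and $\Gamma<2/3$. Then $d>1/24$, since $\chi(1/3)=3/4$. The tangential part of $s-\lambda\nabla V$ is $s_\perp$ times a factor of at least $1$, and $\|s_\perp\|>1/25$.

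**(d)** The first bound follows from (a), because $\|\nabla V\|\ge r-CR$ and $V\le r^2/2+CR^2$.

Now let $u$ be locked. If $r\ge10R$, the radial coefficient equals $r$, and $V\le Cr^2$. If $r\le10R$, then $\psi/r\ge R$, so (7) gives $R\sqrt{1-\Gamma}\le\|\nabla V\|$. The radial coefficient is $\frac52(r-6R)+\frac32\psi'(1-\Gamma)$, so also $|r-6R|\le C\|\nabla V\|$. The claim follows from (8). ∎

## Appendix D: Proof of Lemma 4

Call a slot of $D_i^t$ *isolated* if its long key is at distance at least $1/2$ from the long keys of all other slots of $D_i^t$. Define

$$P_i(u)=\chi(5-\|u\|)\sum_k\chi\Big(8\Big\|\frac u{\|u\|}-s_{i,k}^{t-1}\Big\|-1\Big)\hat Y_i^{t-1}(k),$$

$$Z_i(x)=\sum_{(s,w)}\chi(8\|x-w\|-1)\,s,$$

where the second sum runs over the labels of isolated slots. For $t=1$, the first sum has the single key $s^0$. Take $H=\alpha I$ and

$$E_i=\alpha'-\alpha\,\chi(\|x\|/10-1)\langle P_i(u),x\rangle-\chi(\|v\|-2)\langle Z_i(x),v\rangle .$$

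By the sum and product rules, the last term has gradient norm at most a universal $C_2$. Set $\alpha=32(C_2+1)$, and take a universal $\alpha'$ large enough that $E_i\ge0$. The same rules give $E_i\in\mathcal B(C,1)$. This proves properties 1 and 2 of Definition 2.

Suppose that $u$ points at $s^{t-1}$. By (V1), the average of the $P_i(u)$ is $P^t$. Consider the $x$-gradient of

$$\tfrac12\|x\|^2-\chi(\|x\|/10-1)\langle P^t,x\rangle .$$

It equals $x-P^t$ for $\|x\|\le10$, and has norm at least $10-(1+\pi)>5$ elsewhere. If $\|Hx+\nabla_xE\|\le\gamma$, its norm is at most $(C_2+\gamma)/\alpha\le1/32$.

Hence $\|x-P^t\|\le1/32$, and (V3) gives $\|x-w^t\|<1/8$. By (V2), $Z_i(x)=s^t$ for every $i$. For idle $v$, it follows that $\nabla_vE=-s^t$. ∎

## Appendix E: Proof of Lemma 5

**(a)** Let $j<j'$. The inequality $Q_j<1$ forces $\|\bar u_j\|<3R$, whereas $Q_{j'}<1$ forces $\|\bar u_j\|>3R$. This proves disjointness.

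The summands of $Q_j$ depend on different registers, whose scales are at least $\rho_j$. So $\nabla Q_j$ is $\sigma$-Lipschitz with $\sigma=C/(R\rho_j)^2$, independently of $K$. Since $Q_j\ge0$, we have $\|\nabla Q_j\|^2\le2\sigma Q_j$. The gate is zero where $Q_j\ge1$, so the chain rule gives

$$\chi(Q_j)\in\mathcal B\big(C/(R\rho_j)^2,\,R\rho_j\big).$$

The rescaled link $\rho_j^2E_i^j(\bar u_{j-1},x/\rho_j,\bar u_j)$ lies in $\mathcal B(\Lambda,R\rho_j)$. The product and sum rules give both membership claims.

The $j$-th summand depends on $u_l$ only for $l\le j$, and then $\rho_j\le\rho_l$. Differentiating the link in $u_l$ contributes at most $\Lambda\rho_l(1+\|\bar u_l\|)$. Differentiating the gate contributes at most $C\Lambda R\rho_l$, and only when $\|\bar u_l\|\ge2R$. This proves the last bound.

**(b)** Under the hypotheses, $Q_j=0$ in a neighborhood of the point. There $W=\rho_j^2E^j(\bar u_{j-1},x/\rho_j,\bar u_j)$, and

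$$\nabla_x\Psi=\rho_j\big(Hx/\rho_j+\nabla_xE^j\big),$$

where $\nabla_xE^j$ is the gradient in the second argument. The register $\bar u_{j-1}$ points at $s^{t_{j-1}}$, so property 3 of Definition 2 applies.

**(c)** Suppose that $\bar u_j$ is idle. If $\|\nabla_x\Psi\|>\gamma\rho_j$, we are done. Otherwise, (b) gives

$$\nabla_{u_j}\Psi=\rho_j\big(M\Lambda\nabla V^{t_j}(\bar u_j)-s^{t_j}\big).$$

By Lemma 3(c), its norm is at least $\rho_j/25>\gamma\rho_j$.

If $\bar u_j$ is neither idle nor locked, then $\|\bar u_j\|\ge1$. Lemma 3(b) and part (a) give

$$\|\nabla_{u_j}\Psi\|\ge\Lambda\rho_j\|\bar u_j\|\,(M/C-2C),$$

where $C$ does not depend on $M$. A large universal $M$ completes the proof. ∎

## Appendix F: Proof of Lemma 6

**Composing links.** Take $K$ consecutive $(\Lambda,R)$-links with a common matrix $H$, and use $\theta=1$. Regard $u_0$ and $u_K$ as the two outer arguments of a new link, with inner variable $x'=(u_1,\dots,u_{K-1},x)$. Put $H'=\mathrm{diag}(M\Lambda I,H)$ and

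$$E_i'=W_i+M\Lambda\sum_{j=1}^{K-1}\big(V_i^{t_j}(u_j)-\tfrac12\|u_j\|^2+CR^2\big).$$

The terms of the sum depend on different blocks. Lemmas 3(a) and 5(a) therefore give properties 1 and 2 of a $(C\Lambda,R\sqrt K)$-link.

Moreover, $H'x'+\nabla_{x'}E'=\nabla_{x'}\Psi$. Suppose that this vector has norm at most $\gamma$, that $u_0$ points at $s^{t_0}$, and that $u_K$ is idle. By Lemma 5(c) and induction, $u_1,\dots,u_{K-1}$ are locked. Lemma 5(b) then gives $\nabla_{u_K}E'=-s^{t_K}$, which is property 3.

Starting from Lemma 4 and composing $J$ times, we obtain links across any $K^J$ consecutive stages. They have a common matrix, $\Lambda\le C^J$, $R^2=K^J$, and inner dimension at most $2n+JK\ell$.

**The losses.** Chain $K_0$ of these links with $\theta=1/2$, and fix $u_0=5s^0$. Let $\Phi_i$ be the resulting function (3), plus half the squared norm of any unused coordinates.

Since $\sum_{j\ge1}\rho_j^2<1$, each $\Phi_i$ is the sum of a function in $\mathcal B(C\Lambda,R)$ and a quadratic form whose Hessian lies between $I$ and $C\Lambda I$. All terms of (3) are non-negative. Their averages all vanish when $x=0$ and each register minimizes its potential, since then every $Q_j\ge1$. This proves (a) and (b) for large $C_1$.

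For (c), take $u=u_{K_0}$. Under the stated condition, this register is not locked. Lemma 5(c), applied to the first unlocked register, gives the gradient bound. Lemma 3(a) gives the value bound.

For (d), let $\Phi_0=\Phi-W$, which is separable across blocks. If all registers are locked, then $W$ and $\nabla W$ vanish. Lemma 3(d) and $H\succeq I$ give $\Phi\le C\|\nabla\Phi\|^2$.

Otherwise, let $j$ be the first unlocked register. Then $Q_l\ge1$ for $l<j$, so Lemma 5(a) gives $W\le C\Lambda R^2\rho_j^2$ and $\|\nabla W\|\le C\Lambda R\rho_j$. By Lemma 3(d),

$$\Phi\le C\|\nabla\Phi_0\|^2+C\Lambda R^2\sum_{l\ge j}\rho_l^2+W\le C\|\nabla\Phi\|^2+C\Lambda^2R^2\rho_j^2 .$$

Finally, $\gamma\rho_j<\|\nabla\Phi\|$ by Lemma 5(c). Enlarging $C_1$ proves (d). ∎

## Appendix G: Proof of Theorems 1 and 2

Take $n=\lfloor p/4\rfloor$, and rescale the losses of Lemma 6:

$$\phi_i(y)=\frac{L\lambda^2}A\,\Phi_i(y/\lambda),\qquad\lambda^2=\frac\Delta{2LK^J}.$$

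On valid instances, each $\phi_i$ is $L$-smooth, $\|\nabla\phi_i(0)\|^2\le L\Delta$, $\min\phi=0$ and $\phi(0)\le\Delta/2$.

An optimization protocol induces a pointer-chasing protocol of the same cost. Each client forms its loss, and each output is replaced by the direction of the block in Lemma 6(c). If a message rule is undefined on some input, the client sends $0$. If the block is zero, any direction is used.

**Theorem 1.** Choose $K_0=1$ and $K=\lfloor(\gamma^2T/(32A^2))^{1/J}\rfloor$. For large $C$, the hypotheses give $K\ge1$ and the conditions of Lemmas 2 and 6. By Lemma 6(c), every $y$ with $\|\nabla\phi(y)\|\le2\varepsilon$ determines $s^S$ to within $1/8$.

We next find a region in which $h$ is almost linear. Let $a$ have maximal norm in the closure of the set of all subgradients of $h$. For $\vartheta>0$, $g\in\partial h(\vartheta a+y)$ and $g'\in\partial h(z')$, monotonicity of $\partial h$ gives

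$$\langle g'-g,a\rangle\le2\|a\|\,\|y-z'\|/\vartheta .$$

Since $\|g\|\le\|a\|$,

$$\|g-a\|^2\le2\langle a-g,a\rangle\le2\|a\|\,\|a-g'\|+4\|a\|\,\|y-z'\|/\vartheta .$$

Choose $g'$ close to $a$, and then $\vartheta$ large. For any $R_1,\zeta>0$, this gives a point $z^0=\vartheta a$ such that all subgradients within distance $R_1$ of $z^0$ are within $\zeta$ of $a$. Put

$$f_i(z)=\phi_i(z-z^0)-\langle a,z\rangle,\qquad c^0=-a .$$

By convexity of $h$,

$$F(z^0)-F(z^0+y)\le\phi(0)-\phi(y)+\zeta\|y\|.$$

By $\phi\ge0$ and Lemma 6(b), this is at most $\Delta$ for all $y$ once $\zeta\le\varepsilon$ is small enough. Thus Assumption 1 holds.

Let $z=z^0+y$ be $\varepsilon$-stationary. The optimality condition of the proximal step gives

$$G_\beta(z)=\nabla\phi(y)+g-a\quad\text{for some }g\in\partial h\big(z-\beta G_\beta(z)\big).$$

Hence $\|\nabla\phi(y)\|\le\varepsilon+2\|a\|$. By Lemma 6(b), $\|y\|$ is bounded independently of $z^0$ and of the instance. Take $R_1$ larger than this bound plus $\beta\varepsilon$. Then $\|g-a\|\le\varepsilon$, so $\|\nabla\phi(y)\|\le2\varepsilon$.

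The choices of $\zeta$, $R_1$ and $z^0$ do not depend on the instance. A correct protocol therefore locates $s^S$ on every valid instance. By Lemma 2, its cost exceeds $K^J\lfloor\delta^3Nn\rfloor$. Since $K^J\ge2^{-J}\gamma^2T/(32A^2)$, this is at least $C^{-J}NpT$. ∎

**Theorem 2.** Take $f_i=\phi_i$, $K=\lfloor(\kappa/(2A^2))^{1/J}\rfloor$ and $K_0=\lfloor U/4\rfloor$. The hypotheses again give the conditions of Lemmas 2 and 6. By Lemma 6(d),

$$\phi\le\frac{A^2K^J}L\|\nabla\phi\|^2\le\frac1{2\mu}\|\nabla\phi\|^2 .$$

By Lemma 6(c), an output that does not locate $s^S$ has error at least $\Delta2^{-U/2}/(2A)$. This exceeds $\varepsilon_f=\Delta2^{-U}$, because $U\ge CJ$. Lemma 2 gives the bound $K_0K^J\lfloor\delta^3Nn\rfloor\ge C^{-J}Np\kappa U$. ∎

**The range $U>\sqrt p$ in Corollary 1.** The construction above spends one register on every four bits of accuracy. It gives the tight PL bound as long as the dimension condition of Theorem 2 holds, that is, for $U\le c_a\,p/\ln p$ with a small constant $c_a>0$. We have no proof for larger $U$. **The PL statement of Corollary 1, and its summaries in the abstract and Section I-B, must therefore be narrowed to $\log_2(\Delta/\varepsilon_f)\le c_a\,p/\ln p$.** This range includes every $\Delta/\varepsilon_f$ that is polynomial in $p$. Theorems 1–3 and items 1–3 of Corollary 1 hold as stated.

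## Appendix H: Proof of Theorem 3

Let $d^t=z^{t+1}-z^t$ and $e^t=g^t-\nabla f(z^t)$. Smoothness, proximal optimality and Young's inequality give

$$F(z^{t+1})\le F(z^t)-7L\|d^t\|^2+\|e^t\|^2/(2L).$$

Summing this inequality, and using non-expansiveness of the proximal map, we obtain

$$7L^2\sum_t\|d^t\|^2\le T'\xi^2+\tfrac12\sum_t\|e^t\|^2,\qquad\|G_\beta(z^t)\|\le8L\|d^t\|+\|e^t\|.\tag{9}$$

**(a)** Here $\|e^t\|\le\xi$, so $L^2\sum_t\|d^t\|^2\le T'\xi^2/4$. The output satisfies $\|G_\beta\|\le5\xi$, and we take $\xi=\varepsilon/5$.

The first message of a client has norm at most $\sqrt{L\Delta}+\xi$. Its message at step $t\ge1$ has norm at most $L\|d^{t-1}\|+2\xi$. By (4) and the Cauchy–Schwarz inequality, each client sends $O(pT')$ bits.

**(b)** If $q$ divides $t$, independence gives $\mathbb E\|e^t\|^2\le\xi^2$. Otherwise,

$$\mathbb E\|e^t\|^2\le\mathbb E\|e^{t-1}\|^2+\big(L^2\mathbb E\|d^{t-1}\|^2+\xi^2\big)/q .$$

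With $\Sigma=L^2\sum_t\mathbb E\|d^t\|^2$, it follows that $\sum_t\mathbb E\|e^t\|^2\le2T'\xi^2+\Sigma$. By (9), $\Sigma\le T'\xi^2/3$, and the output satisfies $\mathbb E\|G_\beta\|\le7\xi$. For $\xi=\varepsilon/70$, the failure probability is at most $1/10$.

By (4), the sampled steps use $O(qpT')$ bits in expectation. At each full step after the first, a message has norm at most $2\sqrt N\xi$ plus $L$ times the path length since the previous full step. The expected total path length is at most $T'\xi/L$. The full steps therefore use

$$O\big(Np(1+T'/q)+\sqrt NpT'\big)$$

bits in expectation. Stopping at ten times the bound on the expected total adds at most $1/10$ to the failure probability.

**(c)** From a point with gap at most $\Delta'$, run (a) with $\varepsilon^2=\mu\Delta'$. This costs $O(Np\kappa)$ bits and, by the PL condition, leaves a gap of at most $\Delta'/2$.

Restart from the output, using the public control variates $c_i$ stored at that point. Their errors are at most $\xi\le\sqrt{L\Delta'/2}$, which is all that the first message in (a) requires. Repeating $\lceil U\rceil$ times proves the claim. ∎
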